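\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Gsf}{{\mathsf G}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Tsf}{{\mathsf T}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Cm}{{\mathbf C}}
\newcommand{\Mm}{{\mathbf M}}
\newcommand{\Zm}{{\mathbf Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\KK}{{\mathbb K}}

\begin{document}

\title{Network-Dependent Coded Placement with Unequal End-User Caches: The Largest Gain over Memoryless Networks Is $\Theta(\log \Ksf)$}
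\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much delivery time can be saved by a cache placement that is coded and matched to the network. A server with $\Nsf$ files reaches $\Ksf$ receive-only users, whose caches may have different sizes, through a discrete memoryless network without relay caches. The largest possible gain is shown to be $\Theta(\log\Ksf)$, both over the best {\it uncoded} placement designed for the network and over the best (possibly coded) placement designed {\it without knowing the network}. The delivery is unrestricted in both comparisons, so neither class of placements is order optimal. The gain is attained on a finite-field fading broadcast channel by caching symbols of a Reed--Muller-type code. With $m$ distinct cache sizes, the largest gain is $\Theta(m)$. In contrast, on noiseless networks with $\Nsf\geq\Ksf$, such as combination networks, one network-independent coded placement is within a constant factor of every binary linear scheme that caches each file separately and in the same way, whatever the cache sizes.
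\end{abstract}

\section{Introduction}
\label{sec:intro}
A cache-aided system works in two steps. (i) {\it Placement phase}: before any request is made, each user stores a function of the library. The placement is {\it uncoded} if this function is a subset of the library bits, and {\it coded} otherwise. (ii) {\it Delivery phase}: each user asks for a file, and the server uses the network for as short a time as possible to serve everybody.

Maddah-Ali and Niesen (MAN)~\cite{man} introduced this problem for a shared link. There, with equal caches, their uncoded placement is optimal within a factor of about $2$~\cite{yma}. On other networks one can try to do better in two ways: by adapting the placement to the network, and by coding it. This paper determines how much either can be worth.

\paragraph*{\textbf{Past Work}}
For combination networks~\cite{ji}, a placement precoded by an MDS (Maximum Distance Separable) code was proposed in~\cite{zewail}. Wan, Ji, Piantanida and Tuninetti~\cite{wan} then designed a coded placement that depends on the topology, and observed that it can beat all uncoded placements. With four relays and six users it attains load $3/5$, while uncoded placement needs at least $157/255$. This leaves open whether such gains are always small.

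The closest published general result suggests that they are. Naderializadeh, Maddah-Ali and Avestimehr~\cite{nma} showed that a network-independent uncoded placement is within a factor $24$ of optimal on every memoryless network. Their theorem assumes equal caches, and it compares only with schemes that use uncoded placement and deliver separate multicast messages. Unequal caches and joint cache--channel coding were studied for degraded broadcast channels in~\cite{bidokhti}.

\paragraph*{\textbf{Contributions}}
The main result is that, with unequal caches, the benefit of network-dependent coded placement is {\it unbounded}. We construct a fading broadcast channel on which every uncoded placement loses a factor $\Omega(\log\Ksf)$, under any delivery scheme. The same loss is suffered, in the worst case, by every placement that is fixed before the users' positions in this channel are known. Thus both features of the placement in~\cite{wan} are needed for order optimality on general networks. We are not aware of an earlier unbounded separation for independent files, worst-case demands and private caches.

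Two further results locate this phenomenon. The order $\log \Ksf$ cannot be exceeded on any memoryless network. And for linear schemes of the kind used in~\cite{zewail,wan}, on noiseless networks with $\Nsf\geq\Ksf$, knowing the network at placement time is worth only a constant factor, even with unequal caches.

Section~\ref{sec:model} contains the model and the statements. Sections~\ref{sec:lower}--\ref{sec:linear} contain the proofs, with two lemmas proved in the appendices.

\section{System Model and Main Results}
\label{sec:model}
We write $[n]:=\{1,\ldots,n\}$ and $X_{\Ic}:=(X_i:i\in\Ic)$. Logarithms are to base $2$, and $\oplus$ is the bit-wise XOR after zero-padding.

\subsection{System Model}
A server holds independent uniform files $F_1,\ldots,F_\Nsf$ of $\Bsf$ bits each. A {\it network} $\Gamma$ is a memoryless channel with finite alphabets, whose inputs come from the server and the relays, and whose outputs go to the relays and to $\Ksf$ users. Relays have no caches and may apply any causal processing. Users do not transmit.

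Let $\Mm:=(\Msf_1,\ldots,\Msf_\Ksf)\in[0,\Nsf]^\Ksf$ and $\mu_k:=\Msf_k/\Nsf$. A {\it placement} $\Zm$ specifies, for every $\Bsf$, functions $Z_1,\ldots,Z_\Ksf$ of the library, where $Z_k$ has at most $\Msf_k\Bsf+o(\Bsf)$ bits. The demands $(d_1,\ldots,d_\Ksf)\in[\Nsf]^\Ksf$ then become known to all nodes, and user $k$ must decode $F_{d_k}$ from $Z_k$ and its channel outputs. The {\it delivery time} $\Tsf(\Gamma,\Zm)$ is the infimum of all $T$ such that, for every demand vector, some code with $\lfloor T\Bsf\rfloor$ network uses has vanishing error probability as $\Bsf\to\infty$. Let
\begin{align}
\Tsf^\star(\Gamma):=\inf_{\Zm}\Tsf(\Gamma,\Zm).
\end{align}
For a combination network with one-bit links, $\Tsf^\star$ is the optimal max-link load of~\cite{wan}. The largest gains over uncoded placement and over network-oblivious placement are
\begin{align}
\Gsf_{\rm u}(\Ksf)&:=\sup_{\Nsf,\Mm}\ \sup_{\Gamma}\ \inf_{\Zm\text{ uncoded}}\ \frac{\Tsf(\Gamma,\Zm)}{\Tsf^\star(\Gamma)},\\
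\Gsf_{\rm o}(\Ksf)&:=\sup_{\Nsf,\Mm}\ \inf_{\Zm}\ \sup_{\Gamma}\ \frac{\Tsf(\Gamma,\Zm)}{\Tsf^\star(\Gamma)},
\end{align}
where $\Gamma$ ranges over networks with $0<\Tsf^\star(\Gamma)<\infty$. Finally, $\Gamma_\rho$ denotes $\Gamma$ with its user outputs reassigned by a permutation $\rho$ that only exchanges users of equal cache size. Clearly $\Tsf^\star(\Gamma_\rho)=\Tsf^\star(\Gamma)$.

\subsection{Main Results}
Thm.~\ref{thm:lower} is the separation, and Thm.~\ref{thm:upper} shows that its order is tight. The constants have not been optimized.

\begin{thm}
\label{thm:lower}
For every integer $m\geq1$ there are $\Ksf\leq\Nsf=2^{144m}$, cache sizes taking $m$ distinct values, and a broadcast channel $\Gamma$ with $0<\Tsf^\star(\Gamma)<\infty$, such that:
\begin{enumerate}
\item[(i)] every uncoded placement $\Zm$ has $\Tsf(\Gamma,\Zm)\geq\frac{m}{24}\Tsf^\star(\Gamma)$;
\item[(ii)] for every placement $\Zm$, coded or not, there is a $\rho$ with $\Tsf(\Gamma_\rho,\Zm)\geq\frac{m}{24}\Tsf^\star(\Gamma_\rho)$.
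\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:upper}
For all $\Nsf$, $\Ksf$ and $\Mm$ with $m$ distinct entries, there is one uncoded placement $\Zm^\circ$ such that, on every network $\Gamma$,
\begin{align}
\Tsf(\Gamma,\Zm^\circ)\leq16\min\{m,\,1+\log\Ksf\}\,\Tsf^\star(\Gamma).
\end{align}
\end{thm}

\begin{cor}
Both $\Gsf_{\rm u}(\Ksf)$ and $\Gsf_{\rm o}(\Ksf)$ are $\Theta(\log\Ksf)$. If the number of users is free but at most $m$ cache sizes are allowed, both gains lie between $m/24$ and $16m$.
\end{cor}
\begin{IEEEproof}
{\it Upper bounds:} use Thm.~\ref{thm:upper}. {\it Lower bounds:} use Thm.~\ref{thm:lower}. For a prescribed large $\Ksf$, take $m=\lfloor\frac{1}{144}\log\Ksf\rfloor$ and add users who can store the whole library.
\end{IEEEproof}

The last result concerns noiseless networks. A {\it file-wise linear scheme} is a zero-error scheme, with files of $B$ bits and $n$ network uses, that has two properties. User $k$ stores $z_kF_1,\ldots,z_kF_\Nsf$ for one binary matrix $z_k$ with at most $\mu_kB$ rows. And, given the demands, every user receives a fixed $\FF_2$-linear function of the library. Let $\Tsf_{\rm lin}(\Gamma)$ be the infimum of $n/B$ over such schemes. The schemes of~\cite{man,zewail,wan}, with MDS codes over fields of characteristic two, are of this type.

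\begin{thm}
\label{thm:linear}
For all $\Nsf\geq\Ksf$ and all $\Mm$, there is one coded placement $\Zm^\diamond$ such that $\Tsf(\Gamma,\Zm^\diamond)\leq54\,\Tsf_{\rm lin}(\Gamma)$ on every network $\Gamma$ that admits a file-wise linear scheme.
\end{thm}

\begin{rem}
The channel in Thm.~\ref{thm:lower} is not a combination network. Its outputs depend on fading that the server does not know, which is why Thm.~\ref{thm:linear} does not apply to it. We do not determine whether uncoded placement is order optimal on noiseless networks with unequal caches.
\end{rem}

\section{Proof of Thm.~\ref{thm:lower}}
\label{sec:lower}
Section~\ref{sub:channel} gives the channel and its matched placement. The converse, in Sections~\ref{sub:clear}--\ref{sub:entropy}, rests on the following idea. Without the matched cache, a user benefits from a channel use only if it can work out the interference in it. If many users with large caches can do so, the whole input must have small entropy. Such an input is of little value to the users with smaller caches. Hence different cache sizes need essentially different channel uses.

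\subsection{The Channel and Its Matched Placement}
\label{sub:channel}
\begin{example}[$\Ksf=3$, $\mu_k=1/2$]
The server sends a pair $X_k=(a_k,b_k)$ of field symbols towards each user $k$. User $1$ receives $X_1$ plus random combinations of $a_1,a_2,a_3$. User $2$ is disturbed in the same way by the symbols $b_k$, and user $3$ by the sums $a_k+b_k$. Cut every file into pairs $(a,b)$, and let the three users cache $a$, $b$ and $a+b$, respectively. If the server simply sends the requested files, every user can remove all its interference.
\end{example}

The general channel uses bivariate polynomials in place of this $(3,2)$ MDS code. Let $\kappa:=2^{16}$, let $\FF$ be the field with $\kappa^{4m}$ elements, and let $\Nsf:=\kappa^{9m}$. For $j\in[m]$, set
\begin{align}
\delta_j:=\kappa^{4m-j},\quad q_j:=\delta_j^2,\quad M_j:=\Nsf/q_j=\kappa^{m+2j}.
\end{align}
Note that $M_j\leq\delta_j$. There are $m$ classes of users. Class $j$ has one user for each point of $\FF^2$, and its cache size is $M_j$. Thus $\Ksf=m\kappa^{8m}\leq\Nsf$.

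Let $w$ be a large multiple of $q_1$, and let $\beta:=w\log|\FF|$. Class $j$ reads a vector $x\in\FF^w$ as the coefficients of $w/q_j$ polynomials in two variables, of degree less than $\delta_j$ in each. For a user $k$ of this class, $\phi_k(x)\in\FF^{w/q_j}$ is the list of their values at the point of user $k$.

In channel use (or {\it slot}) $i$, the input is $X_i=(X_{1,i},\ldots,X_{\Ksf,i})$ with $X_{k,i}\in\FF^w$. User $k$ observes $G_{k,i}$ and
\begin{align}
Y_{k,i}&=X_{k,i}+G_{k,i}S_{k,i},\label{eq:channel}\\
S_{k,i}&:=\big(\phi_k(X_{1,i}),\ldots,\phi_k(X_{\Ksf,i})\big).\nonumber
\end{align}
The matrices $G_{k,i}$ have i.i.d. uniform entries in $\FF$ and are unknown to the server.

\paragraph*{Placement phase}
Cut the files into blocks in $\FF^w$. User $k$ stores the image under $\phi_k$ of every block, which takes $\Nsf/q_j=M_j$ files in class $j$.

\paragraph*{Delivery phase}
Let $X_{k,i}$ be block $i$ of $F_{d_k}$. User $k$ has $S_{k,i}$ in its cache and obtains $X_{k,i}$ from~\eqref{eq:channel}. Hence $\Tsf^\star(\Gamma)\leq1/\beta$. Also $\Tsf^\star(\Gamma)>0$, because $M_j<\Nsf$ and the alphabets are finite.

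\subsection{Clear Slots}
\label{sub:clear}
Suppose that (i) or (ii) fails for a placement $\Zm$. Then
\[
n:=\lfloor m\Bsf/(24\beta)\rfloor
\]
slots give vanishing error for all demands (and, in case (ii), for all $\rho$). We derive a contradiction.

Draw the demands independently and uniformly. In case (ii), also draw $\rho$ uniformly, and let $Z_k$ and $d_k$ refer to the user at position $k$ of the channel. All information quantities are conditioned on these choices and on the random choices of users made below, which are all independent of the library. Encoders may be taken deterministic.

Entropies are measured in files, that is, in units of $\Bsf$ bits. With $\gamma:=\beta/\Bsf$ we have $\gamma n\leq m/24$. In this section, $o(1)$ denotes a term whose absolute value has upper limit at most $c(m)/w$ as $\Bsf\to\infty$, where $c(m)$ depends only on $m$. We fix $w$, depending only on $m$, so large that all such terms are eventually below $1$ in absolute value.

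\begin{lem}
\label{lem:clear}
There are sets $\Cc_k\subseteq[n]$, $k\in[\Ksf]$, determined by the library, with the following property. Let $\Cm:=(\Cc_1,\ldots,\Cc_\Ksf)$ and $\tilde S_k:=(S_{k,i}:i\in\Cc_k)$. For every set $\Lambda\subseteq[n]$ determined by $\Cm$,
\begin{align}
H(F_{d_k},\tilde S_k\,|\,X_\Lambda,Z_k,\Cm)\leq2\gamma\,\EE|\Cc_k\setminus\Lambda|+o(1).
\end{align}
\end{lem}
The proof is in Appendix~\ref{app:clear}. We call the slots in $\Cc_k$ {\it clear} for user $k$. Note that $H(\Cm)\leq\Ksf n/\Bsf=o(1)$.

Let $\pi_j(i)$ be the fraction of class $j$ for which slot $i$ is clear, and define the {\it level} of the slot as
\[
\lambda(i):=\max_{j\in[m]}\{j+\log\pi_j(i)\}\in[-\infty,m].
\]
For every $\lambda$ we have $\sum_{j\in[m]}2^{-|\lambda-j|}\leq3$. Hence some class $j$, which is fixed from now on, satisfies
\begin{align}
\gamma\,\EE\sum_{i\in[n]}2^{-|\lambda(i)-j|}\leq\frac{3\gamma n}{m}\leq\frac18.
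\label{eq:starved}
\end{align}
For integers $a\geq0$ and $b\in[m-j]$, define
\begin{align*}
\Lambda_a&:=\{i:\lambda(i)>j+a\},\\
\Hc_b&:=\{i:\pi_{j+b}(i)\geq2^{-b}\}.
\end{align*}
The definition of the level gives
\begin{align}
\Lambda_a\subseteq\bigcup_{b>a}\Hc_b.
\label{eq:cover}
\end{align}
It also gives $\pi_{j+b}(i)\leq\min\{1,2^{\lambda(i)-j}\}$ for $0\leq b\leq m-j$. For $i\notin\Lambda_{2b}$, this is at most $4^b2^{-|\lambda(i)-j|}$. By Lemma~\ref{lem:clear} and~\eqref{eq:starved}, a uniformly chosen user $k$ of class $j+b$ therefore satisfies
\begin{align}
H(F_{d_k},\tilde S_k\,|\,X_{\Lambda_{2b}},Z_k,\Cm)\leq4^{b-1}+o(1).
\label{eq:budget}
\end{align}
For $b=0$, this says that $X_{\Lambda_0}$ nearly suffices to serve class $j$. We shall show that its entropy is too small for that.

\subsection{Probes}
\label{sub:probes}
For $b\in[m-j]$, define the integers
\[
u_b:=2^{b+2}\delta_{j+b},\qquad s_b:=\delta_{j+b}/4^{b+3}.
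\]
A {\it $b$-probe} is a uniformly random line of $\FF^2$ together with a uniformly random sequence of $2u_b\leq|\FF|$ distinct points on it. The points are regarded as users of class $j+b$, and the two halves of the sequence are denoted by $\Tc$ and $\Tc'$.

Any two entries of a probe form a uniform pair of distinct users. So if a set contains a fraction $p$ of the class, the number $Q$ of its members in one half of a probe satisfies
\begin{align}
\EE Q=u_bp,\qquad\mathrm{Var}\,Q\leq u_bp.
\label{eq:moments}
\end{align}

Independently for each $b$, choose $\alpha_b$ uniformly in $\{0,\ldots,s_b-1\}$, and let $V_b$ consist of the caches of all users in $\alpha_b$ independent $b$-probes. Conditioning on a random number of samples is a known way to reduce correlations; see, e.g.,~\cite{rt}. Write $V_{>a}:=(V_b:b>a)$, and similarly $V_{\geq b}$. Since $2u_bs_bM_{j+b}=\Nsf/2^{b+3}$,
\begin{align}
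H(V_{>0})\leq\Nsf/8+o(1).
\label{eq:genie}
\end{align}
The next lemma, proved in Appendix~\ref{app:decor}, is the only place where the restriction on the placement is used.

\begin{lem}
\label{lem:decor}
In both cases (i) and (ii), a fresh $b$-probe satisfies
\begin{align}
I(Z_\Tc;Z_{\Tc'}\,|\,V_{\geq b})\leq2u_bM_{j+b}/s_b+o(1).
\end{align}
\end{lem}

\subsection{The Entropy of High-Level Slots}
\label{sub:entropy}
Let $h_a:=H(X_{\Lambda_a}|V_{>a},\Cm)$. We first prove that, for $b\in[m-j]$,
\begin{align}
H(X_{\Hc_b}\,|\,V_{\geq b},\Cm)\leq\kappa^b\,(q_{j+b}+h_{2b}).
\label{eq:rec}
\end{align}
Fix $b$, and drop the indices from $u_b$, $s_b$, $\delta_{j+b}$ and $q_{j+b}$.

\paragraph*{One probe}
A probe {\it covers} slot $i$ if each of its halves contains at least $2\delta$ users for which the slot is clear. Let $P$ be the list of the restrictions, to the line of the probe, of all the polynomials that class $j+b$ reads in the inputs $X_i$ of the covered slots. These restrictions have degree less than $2\delta$. Given $\Cm$, the list $P$ is therefore determined by $\tilde S_\Tc$, and also by $\tilde S_{\Tc'}$.

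Put $W:=(X_{\Lambda_{2b}},\Cm)$. By~\eqref{eq:budget}, both $H(P|Z_\Tc,W)$ and $H(P|Z_{\Tc'},W)$ are at most $4^{b-1}u+o(1)$. The conditional form of the inequality $H(P)\leq H(P|A)+H(P|A')+I(A;A')$ gives
\begin{align}
H(P|W,V_{\geq b})\leq{}&\tfrac12 4^bu+I(Z_\Tc;Z_{\Tc'}|W,V_{\geq b})+o(1)\nonumber\\
\leq{}&\tfrac12 4^bu+I(Z_\Tc;Z_{\Tc'}|V_{\geq b})\nonumber\\
&+I(Z_\Tc,Z_{\Tc'};W|V_{\geq b})+o(1).
\label{eq:oneprobe}
\end{align}
By Lemma~\ref{lem:decor} and $M_{j+b}\leq\delta$, the first mutual information in~\eqref{eq:oneprobe} is at most $128\cdot4^bu+o(1)$.

For the second one, regard the fresh probe as number $\alpha_b+1$ in the sequence of probes that defines $V_b$. The variable $W$ does not depend on the probes. Averaging over $\alpha_b$ and using the chain rule, this term is at most
\[
H(W|V_{>b})/s\leq h_{2b}/s+o(1).
\]
Altogether,
\begin{align}
H(P|W,V_{\geq b})\leq129\cdot4^bu+h_{2b}/s+o(1).
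\label{eq:P}
\end{align}

\paragraph*{Many probes}
Draw $8\delta$ fresh independent probes. Fix $\Cm$ and a slot $i\in\Hc_b$. Since $u\pi_{j+b}(i)\geq4\delta$, Chebyshev's inequality and~\eqref{eq:moments} show that a probe fails to cover $i$ with probability at most $2/\delta$. As long as $i$ has been covered on fewer than $2\delta$ distinct lines, the next probe covers it on a new line with probability at least
\[
1-2/\delta-2\delta/|\FF|^2\geq1/2.
\]
By Hoeffding's inequality, $i$ ends up covered on at least $2\delta$ distinct lines, except with probability at most $e^{-\delta}$.

A polynomial of total degree less than $2\delta$ that vanishes identically on $2\delta$ lines is zero. So, outside the exceptional event, the lists $P$ of the probes determine $X_i$. The inputs of the exceptional slots have entropy at most $\Ksf\gamma ne^{-\delta}\leq\delta^3e^{-\delta}\leq1$. Using~\eqref{eq:P}, we obtain
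\begin{align*}
&H(X_{\Hc_b}|V_{\geq b},\Cm)\leq h_{2b}+8\delta\,H(P|W,V_{\geq b})+1\\
&\quad\leq4128\cdot8^bq+(512\cdot4^b+1)\,h_{2b}+1+o(1).
\end{align*}
This is at most $2^{13}8^b(q+h_{2b})$, which proves~\eqref{eq:rec}.

\paragraph*{Recursion}
We claim that
\begin{align}
h_a\leq\kappa^{-a}q_j/32\qquad\text{for all }a\geq0.
\label{eq:ha}
\end{align}
For $a\geq m-j$ the set $\Lambda_a$ is empty. For smaller $a$, use downward induction. Since $q_{j+b}=\kappa^{-2b}q_j$, \eqref{eq:cover} and~\eqref{eq:rec} give
\[
h_a\leq\sum_{b>a}\kappa^b\cdot2\kappa^{-2b}q_j\leq4\kappa^{-a-1}q_j,
\]
and~\eqref{eq:ha} follows.

\paragraph*{Contradiction}
Let $\Sc$ be a uniformly chosen set of $t:=q_j/8$ users of class $j$, and let
\[
\eta:=H\big((F_{d_k})_{k\in\Sc}\,\big|\,Z_\Sc,V_{>0}\big).
\]
By~\eqref{eq:budget} with $b=0$ and by~\eqref{eq:ha},
\[
\eta\leq H(\Cm)+h_0+t/4+o(1)\leq t/2+o(1).
\]
Now expand $\eta$ by the chain rule. In each term the requested index is uniform, and the conditioning variables do not depend on it. So the term is at least $1/\Nsf$ times the conditional entropy of the library. By~\eqref{eq:genie}, the conditioning variables have entropy at most $tM_j+\Nsf/8+t+o(1)\leq3\Nsf/8+o(1)$. Hence $\eta\geq5t/8-o(1)$. This contradiction proves Thm.~\ref{thm:lower}.

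\section{Proof of Thm.~\ref{thm:upper}}
\label{sec:upper}
The cut-set argument of~\cite{man} runs a scheme on several demand vectors with the same library. Doing so on a dummy library turns any caching scheme into a channel code. Assume $\Tsf^\star:=\Tsf^\star(\Gamma)<\infty$.

\begin{lem}
\label{lem:groups}
Let $\ell$ and $a$ be positive integers with $\ell a\leq\Nsf$. Let some users, all with $\Msf_k<a$, be divided into at most $\ell$ groups in a way known to all nodes. Suppose that group $g$ wants a function $W_g$ of the library, and that each member $k$ knows a list of at most $2^{t(1-\Msf_k/a)\Bsf+o(\Bsf)}$ values that contains $W_g$. Then all the $W_g$ can be delivered in any time larger than $t\Tsf^\star$.
\end{lem}
\begin{IEEEproof}
Fix $T>\Tsf^\star$ and $\epsilon>0$. Take a caching scheme with time $T$ and a large file size $B$, and draw a uniform dummy library for it. Assign disjoint lists $U_g$ of $a$ dummy files to the groups. Run the delivery $a$ times, with each group requesting the files of its list in turn.

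The outputs $Y$ of a user $k$ in group $g$, together with its cache in that scheme, would determine $U_g$ with small error. The user does not have that cache, but for large $B$ Fano's inequality still gives
\[
I(U_g;Y)\geq(a-\Msf_k-\epsilon)B\ \text{ bits}.
\]

Treat the $a$ runs as one use of a new memoryless channel. Give each group an independent codebook, indexed by the values of $W_g$, with $n'$ i.i.d. uniform letters per codeword. Fill the unassigned dummy files at random. For every value of the true library, the dummy libraries are then i.i.d. uniform, and unsent codewords are independent of the outputs. Joint typicality decoding within the user's list, as in~\cite{tuncel}, succeeds with high probability if
\[
n'(a-\Msf_k-2\epsilon)B\geq t(1-\Msf_k/a)\Bsf
\]
for all these users. Some fixed choice of codebooks and fillers does as well as the average. The number of network uses is at most $n'aTB$. Let $\epsilon\to0$ and $T\to\Tsf^\star$.
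\end{IEEEproof}

We divide the users into classes that are served one after another. One class contains all users with $1/2<\mu_k<1$; users with $\mu_k=1$ store everything. A user with $\mu_k\leq1/2$ belongs to class $\ell$, where $\ell$ is the largest power of two such that $\ell\leq\min\{\Nsf,\Ksf\}$ and $\Msf_k\leq\frac12\lfloor\Nsf/\ell\rfloor$. In class $\ell$, Lemma~\ref{lem:groups} with $a=\lfloor\Nsf/\ell\rfloor$ delivers $\ell$ group messages of $r\Bsf$ bits each in time $2r\Tsf^\star$.

\paragraph*{Large caches}
We use the subfile sizes of decentralized caching~\cite{dec}. For each subset $\Jc$ of the class, the users in $\Jc$ cache a subfile $F_{i,\Jc}$ of each file $F_i$, of relative size
\[
p(\Jc):=\prod_{k\in\Jc}\mu_k\prod_{k\notin\Jc}(1-\mu_k).
\]
The whole class forms one group. Its message is the list of all $W_\Jc:=\oplus_{k\in\Jc}F_{d_k,\Jc\setminus\{k\}}$, from which every member decodes its file.

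Since $\mu_k>1/2$, $W_\Jc$ has relative size at most $p(\Jc)$. So the $W_\Jc$ with $k\notin\Jc$ have total size at most $1-\mu_k$. The others are determined by $Z_k$ and the missing part of $F_{d_k}$, also of size $1-\mu_k$. Lemma~\ref{lem:groups} with $\ell=1$, $a=\Nsf$ and $t=2$ gives time $2\Tsf^\star$.

\paragraph*{Class $\ell$ with $2\ell>\min\{\Nsf,\Ksf\}$}
Nothing is cached. Fewer than $2\ell$ distinct files are requested, so grouping the users by request gives time $4\Tsf^\star$.

\paragraph*{Any other class $\ell$}
Maximality of $\ell$ gives $\Msf_k>\frac12\lfloor\Nsf/(2\ell)\rfloor\geq\Nsf/L$, where $L:=8\ell$. Similarly to~\cite{pda}, cut each file into equal pieces $F_i(x,c)$, with $x\in\mathbb Z_L^\Ksf$ and $c\in\mathbb Z_L$. User $k$ caches the pieces with $c=x_k$.

For each $x$, group the users of the class by the value of $x_k$. Group $c$ is sent
\[
\bigoplus_{k\text{ in group }c}F_{d_k}(x+se_k,c),\qquad s\in\mathbb Z_L\setminus\{0\},
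\]
where $e_k$ is the $k$-th unit vector. Each member caches all terms except its own. As $x$ and $s$ vary, it obtains all its missing pieces. For each of the $L^\Ksf$ values of $x$ there are $8\ell$ group messages, each of relative size less than $L^{-\Ksf}$. The total time is at most $16\Tsf^\star$.

At most $m$ classes are nonempty, and at most $\log\Ksf$ are of the last type. Adding the times proves Thm.~\ref{thm:upper}.

\section{Proof of Thm.~\ref{thm:linear}}
\label{sec:linear}
To remove the logarithm, users with different cache sizes must be served simultaneously. Interference from users with larger caches will have small rank and is projected out. Interference from users with smaller caches is subtracted in advance by the server. Files are represented by polynomials of large degree, as in asymptotic interference alignment~\cite{cj}. That generic linear side information supports coded multicasting was shown in~\cite{yj}.

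Users with $\mu_k>1/8$ or $\mu_k=0$ are treated as in Section~\ref{sec:upper}. They lie in the large-cache class, in the classes $\ell\in\{1,2\}$, or in the class that caches nothing. Their total time is at most $38\Tsf^\star\leq38\Tsf_{\rm lin}$. Below we consider only the other users, and serve them in time $16\Tsf_{\rm lin}$.

\paragraph*{Placement phase}
Let $L_k\geq16$ be the power of two with $1/L_k<\mu_k\leq2/L_k$. The users with $L_k=L$ now form class $L$. Introduce indeterminates $v_{k,l}$, $l\in[L_k]$, and let $\KK$ be the field of rational functions in all of them over $\FF_2$. Write $\partial_{k,l}$ for the derivative with respect to $v_{k,l}$.

An {\it array} has entries indexed by $\prod_L[L]$, with one coordinate for each nonempty class. When class $L$ is being discussed, $A[l]$ is the slice of the array $A$ in which the coordinate of that class equals $l$. For a user $k$ of class $L$, define
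\[
c_k(A):=\sum_{l\in[L]}v_{k,l}A[l].
\]
After negligible padding, each file is written as $D$ arrays whose entries are binary polynomials of degree less than $D$ in each variable, where $D\to\infty$ with $\Bsf$. User $k$ stores the image under $c_k$ of every array. The stored fraction tends to $1/L_k<\mu_k$. Nothing here depends on the network.

\paragraph*{Delivery phase}
Take a file-wise linear scheme with parameters $B$ and $n$. By using it twice we may assume that $B$ is even. Run it with user $k$ requesting a dummy file $x_k\in\FF_2^B$ and all other dummy files equal to zero; this uses $\Nsf\geq\Ksf$. A zero-error linear scheme has linear decoders. So, without any cache, user $k$ can compute
\begin{align}
y_k=x_k+\sum_{k'}E_{k,k'}z_kx_{k'}
\label{eq:lin}
\end{align}
for some fixed binary matrices $E_{k,k'}$. By clearing a known denominator and running the scheme once per monomial, we can use~\eqref{eq:lin} with $x_k\in\KK^B$.

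Bundle the arrays of each file $B/2$ at a time, padding the last bundle, so that entries lie in $\KK^{B/2}$. We describe the delivery of one bundle, denoted again by $F_{d_k}$. The server will choose an array $A_k$ for each user. For class $L$ it forms arrays $W^L_1,\ldots,W^L_L$ with slices
\[
W^L_l[i]:=\sum_{k':L_{k'}=L}\partial_{k',i}A_{k'}[l],\qquad i\in[L].
\]
By the product rule in characteristic two, every user $k$ of the class satisfies
\begin{align}
\sum_{l}v_{k,l}W^L_l[i]=A_k[i]+\!\!\sum_{k':L_{k'}=L}\!\!\partial_{k',i}\,c_k(A_{k'}).
\label{eq:leibniz}
\end{align}

There are eight rounds. In round $s$, the server applies~\eqref{eq:lin}, entry by entry, to
\[
x_{k,s}:=U\sum_{l\equiv s\ (\mathrm{mod}\ 8)}v_{k,l}W_l^{L_k},
\]
where $U\in\KK^{B\times B/2}$ is chosen below. The contribution of class $L$ to the sum in~\eqref{eq:lin} is
\[
\sum_{l\equiv s\ (\mathrm{mod}\ 8)}\Big(\sum_{k':L_{k'}=L}v_{k',l}E_{k,k'}\Big)z_kUW^L_l.
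\]
It lies in a subspace of $\KK^B$ of dimension at most $\mu_kBL/8$, which depends neither on $U$ nor on the files. For all classes $L\leq L_k$ together, these subspaces span a space $\Omega_{k,s}$ of dimension at most $\mu_kB\cdot2L_k/8\leq B/2$.

Since $\KK$ is infinite, there is a full-rank $U$ whose column space meets every $\Omega_{k,s}$ only in zero. Hence there are matrices $P_{k,s}$ over $\KK$ that vanish on $\Omega_{k,s}$ and for which $P_{k,s}U$ is the identity. Applying them and adding the rounds, user $k$ obtains $\sum_lv_{k,l}W_l^{L_k}+J_k$, where
\[
J_k:=\sum_{s}P_{k,s}\sum_{k':L_{k'}>L_k}E_{k,k'}z_kx_{k',s}.
\]
The server treats the classes in decreasing order of $L$ and sets
\[
A_k:=F_{d_k}+J_k.
\]
By~\eqref{eq:leibniz}, the two copies of $J_k$ cancel. It remains to check that user $k$ can compute $c_k(A_{k'})$ for every $k'$ in its own class.

The array $J_{k'}$ is built from the files by four kinds of operations: addition, multiplication by matrices over $\KK$, rearrangement along the coordinates of classes $L>L_k$, and differentiation in the variables of those classes. Each acts in the same way on all slices for class $L_k$ and commutes with multiplication by $v_{k,l}$. So each commutes with $c_k$. User $k$ therefore obtains $c_k(A_{k'})$ by applying the same operations to its cache, and then recovers $F_{d_k}$.

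\paragraph*{Delivery time}
The operations above do not depend on $D$. After multiplication by a fixed polynomial, all entries of $x_{k,s}$ are polynomials of degree less than $D+O(1)$ in each variable. Asymptotically, eight runs of $n$ network uses thus deliver $B/2$ bits to every user. The time is $16n/B$, which proves Thm.~\ref{thm:linear}.

\appendices
\section{Proof of Lemma~\ref{lem:clear}}
\label{app:clear}
The proof starts with a collision bound in the style of aligned image sets~\cite{dj}. Fix the demands, $\rho$ and the user $k$. Entropies are in bits in this appendix. Write $F:=F_{d_k}$, $U:=(Z_k,F)$ and $A_i:=(X_{k,i},S_{k,i})$. Let $Y$ and $G$ be the sequences $(Y_{k,i})_i$ and $(G_{k,i})_i$. For $\Ic\subseteq[n]$, define the random variable
\[
\imath(\Ic):=-\log P_{A_\Ic|U}(A_\Ic|U).
\]
Let $\Cc=\Cc_k$ minimize $\imath(\Ic)+(n-|\Ic|)\beta$ over $\Ic$, with ties broken by a fixed rule, and let $\psi$ be the minimum.

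Two different values of $A_i$ give the same $Y_{k,i}$ with probability at most $2^{-\beta}$ over $G_{k,i}$, independently across slots. Fix a realization $(a,u)$ of $(A_{[n]},U)$, and let $y(a,G)$ be the resulting output. Classifying the other sequences by the set $\Ic$ on which they agree with $a$, we get
\[
\EE_G\,P_{Y|U,G}\big(y(a,G)|u,G\big)\leq\sum_\Ic2^{-\imath(\Ic)-(n-|\Ic|)\beta}.
\]
The right side is at most $2^{n-\psi}$. By Jensen's inequality,
\begin{align}
H(Y|U,G)\geq\EE\psi-n.
\label{eq:ais}
\end{align}

Entropy is at most cross-entropy. Applying this given $(U,\Cm)$ yields $H(A_\Cc|U,\Cm)\leq\EE\,\imath(\Cc)$. Moreover, $Y_\Cc$ is a function of $(A_\Cc,G,\Cm)$, and $H(\Cm)\leq\Ksf n$. Hence~\eqref{eq:ais} implies
\[
H(Y|Y_\Cc,U,G,\Cm)\geq\beta\,\EE(n-|\Cc|)-(\Ksf+1)n.
\]
On the other hand, $H(Y|Y_\Cc,Z_k,G,\Cm)\leq\beta\,\EE(n-|\Cc|)$. Subtracting gives
\[
I(F;Y|Y_\Cc,Z_k,G,\Cm)\leq(\Ksf+1)n.
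\]
By Fano's inequality, $H(F|Y_\Cc,Z_k,G,\Cm)\leq(\Ksf+1)n+o(\Bsf)$.

Now $Y_{\Cc\cap\Lambda}$ is a function of $(X_\Lambda,G,\Cm)$, each remaining symbol of $Y_\Cc$ has $\beta$ bits, and $G$ is independent of the library. Therefore
\begin{align}
H(F|X_\Lambda,Z_k,\Cm)\leq\beta\,\EE|\Cc\setminus\Lambda|+(\Ksf+1)n+o(\Bsf).
\label{eq:file}
\end{align}

Finally, minimality of $\Cc$ gives $\imath(\Cc)-\imath(\Cc\cap\Lambda)\leq\beta|\Cc\setminus\Lambda|$. For each fixed value of $\Cm$, the left side is the negative logarithm of a conditional probability mass function for $A_\Cc$ given $(A_{\Cc\cap\Lambda},U)$. The cross-entropy bound now yields
\begin{align}
H(A_\Cc|A_{\Cc\cap\Lambda},U,\Cm)\leq\beta\,\EE|\Cc\setminus\Lambda|.
\label{eq:hash}
\end{align}
Given $\Cm$, $X_\Lambda$ determines $A_{\Cc\cap\Lambda}$, and $A_\Cc$ determines $\tilde S_k$. Adding~\eqref{eq:file} and~\eqref{eq:hash} and dividing by $\Bsf$ proves the lemma.

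\section{Proof of Lemma~\ref{lem:decor}}
\label{app:decor}
Write $u$, $s$ and $M$ for $u_b$, $s_b$ and $M_{j+b}$.

\paragraph*{Case (i)}
All caches are sets of library bits. The mutual information is thus $1/\Bsf$ times the expected number of bits that lie in both $Z_\Tc$ and $Z_{\Tc'}$ but not in $V_{\geq b}$.

Consider a bit cached by a fraction $p>0$ of class $j+b$, and let $x:=up$. By a union bound over pairs of users, it lies in both halves of the fresh probe with probability at most $\min\{1,x^2\}$. By~\eqref{eq:moments}, any probe contains it with probability at least $(\EE Q)^2/\EE Q^2\geq x/(1+x)$. So it is absent from $V_b$ with probability at most
\[
\frac1s\sum_{\alpha\geq0}(1+x)^{-\alpha}=\frac{1+x}{sx}.
\]
The two events are independent, and the product of the two bounds is at most $2x/s=2up/s$. The values $p$ add up to at most $M\Bsf+o(\Bsf)$ over all bits. This gives the claim.

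\paragraph*{Case (ii)}
Fix the probes that define $V_{>b}$, and fix the permutation outside class $j+b$. Let $f(t)$ be the average of $H(Z_\Sc|V_{>b})$ over all sets $\Sc$ of $t$ caches of class $j+b$. By submodularity, $g(t):=f(t+1)-f(t)$ is nonincreasing, and $0\leq g\leq M+o(1)$. (Set $g(t):=0$ when $t$ is the size of the class.)

Fix a sequence of $s$ probes. Let $t_\alpha$ be the number of distinct positions in the first $\alpha$ of them. Suppose that these $\alpha$ probes define $V_b$, and that probe $\alpha+1$ is the fresh one. Its two halves are disjoint and contain, say, $r\leq u$ and $r'\leq u$ new positions, so that $t_{\alpha+1}=t_\alpha+r+r'$. Averaged over the uniform permutation of the class, the mutual information equals
\begin{align*}
&\big[f(t_\alpha+r')-f(t_\alpha)\big]-\big[f(t_{\alpha+1})-f(t_\alpha+r)\big]\\
&\qquad\leq u\,\big(g(t_\alpha)-g(t_{\alpha+1})\big).
\end{align*}
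The right side telescopes, so its average over $\alpha\in\{0,\ldots,s-1\}$ is at most $uM/s+o(1)$. Averaging over everything that was fixed completes the proof.

\end{document}
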